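# Twist and Tilt: Tight Query Bounds for Pointwise Smoothing of Point Cloud Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify a point cloud classifier against z-twisting of any magnitude, or against all rotations, with a constant number of evaluations of the base classifier. We determine the cost of certifying against their composition, for twists up to $R\ge1$ and rotation angles up to $\rho$. We consider all pointwise smoothings that give distinct points distinct output distributions. These include every smoothing in the TPC framework of Chu, Li and Li, at any noise level. In this class, the optimal cost of black-box certification, in the worst case over clouds of all sizes, is $\Theta(1+\rho^2R^3)$ when the rotation is applied first and $\Theta(1+\rho^{2/3}R)$ when it is applied last. In particular, a single class probability at a fixed level above $3/4$ certifies rotations of order $R^{-3/2}$, and no more. For the first order we also treat input-dependent smoothings whose output stays close to a copy of the input twisted by $O(R)$. On clouds of $N\ge C\log 2R$ points their optimal cost is $\Theta(1+\rho^2R^2\min\{N,R\})$.

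## 1 Introduction

Point cloud classifiers can be misled by geometric transformations of their input. Chu, Li and Li (2022) introduced TPC to certify smoothed classifiers against such attacks. For additive transformations, such as z-twist $\circ$ z-rotation, TPC estimates one class probability, and a larger radius is obtained by using more noise. For tapering and general rotations, it estimates probabilities on a grid whose size grows polynomially with the number of points.

The compositions certified by TPC all share one axis. If the object or the sensor may also be tilted, the twist must be composed with a general rotation. Each of these attacks is cheap to certify alone, using a random twist or a uniformly random rotation. One might hope that a suitable smoothing makes their composition cheap too.

We show that the dependence on the number of points can be removed, but a polynomial dependence on the twist cannot. A twist of size $R$ divides the cloud into about $R$ thin layers. However the cloud is warped afterwards, each layer reveals the twisting axis to within about $1/R$. The twist turns these errors in different directions, so they average down to $R^{-3/2}$. A base classifier can therefore misbehave for one axis alone, and a certifier has to search for it.

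Our **contributions** are as follows.

- We construct smoothings that certify z-twist $\circ$ rotation from $O(1+\rho^2R^3)$ class probabilities and rotation $\circ$ z-twist from $O(1+\rho^{2/3}R)$, for any number of points (Theorem 1).
- We prove matching lower bounds, on sufficiently large clouds, for every black-box certifier and every pointwise smoothing that separates points (Theorem 2). No smoothness or bound on the noise is assumed.
- For z-twist $\circ$ rotation, we prove a matching lower bound at each size $N\ge C\log 2R$ for input-dependent smoothings of small distortion up to twisting (Theorem 3).

### Related Work

**Certification against Semantic Transformations.** Gaussian smoothing (Cohen et al., 2019) was extended to parametric transformations by Fischer et al. (2020) and Li et al. (2021). The grid protocol in TPC comes from the latter, and our certificates have the same form. Lorenz et al. (2021) certify point cloud networks by convex relaxation. DeformRS and 3DeformRS (Alfarra et al., 2022; Pérez S. et al., 2022) smooth the deformation parameter of a given undeformed input, whereas our classifier receives only the attacked cloud. GSmooth (Hao et al., 2022) handles non-composable image transformations through a surrogate network. Schuchardt and Günnemann (2022) exploit known invariances of the base classifier.

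**Limits of Smoothing and Related Tools.** The lower bounds of Yang et al. (2020) and Blum et al. (2020) show that a large $\ell_p$ radius requires large noise in high dimension. In Theorem 2 the attack has at most four parameters, and more noise does not help. Query models for certification were studied by Ashtiani et al. (2020). We know of no earlier lower bound for the compositions considered here.

Our random warp is a quantitative version of a phenomenon due to Shavgulidze (1988; 1997): some laws on maps are quasi-invariant under composition with smoother diffeomorphisms. The lower bounds use the action of shears on directions (Furstenberg, 1963), M-estimation (Huber, 1964), and periodogram maximization, where the exponent $3/2$ is classical (Hannan, 1973).

## 2 Twisting and Rotation Attacks on Point Cloud Models

A cloud $x=(x_1,\dots,x_N)$ consists of points in the unit ball of $\mathbb R^3$. We write a point as $p=(w,z)\in\mathbb C\times\mathbb R$ and denote the vertical unit vector by $e_3$. The constants $c,C>0$ are absolute unless they carry a subscript, and may change from line to line.

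### 2.1 Composite Transformations

Maps act on a cloud point by point. Put
$$S_{\theta,\gamma}(w,z)=(e^{i(\theta z+\gamma)}w,\ z),\qquad T_\theta=S_{\theta,0}.$$
Thus $T_\theta$ is a z-twist and $S_{\theta,\gamma}$ is a z-twist $\circ$ z-rotation. Let $|Q|$ be the angle of a rotation $Q$. For $R\ge1$ and $0<\rho\le\pi$, the attack sets are
$$\mathcal A_{TR}=\{T_\theta Q:|\theta|\le R,\ |Q|\le\rho\},\qquad \mathcal A_{RT}=\{QT_\theta:|\theta|\le R,\ |Q|\le\rho\}.$$

### 2.2 Threat Model and Certification Cost

A *smoothing* $M$ is a Markov kernel from clouds to $\mathbb R^{N\times3}$. For a Borel base classifier $h$ with at least two available labels, put $q(c_A|x)=\Pr[h(M(x))=c_A]$. The label $c_A$ is *robust* at $x$ if it is the unique most probable label at $\phi x$ for every attack $\phi$.

**Definition 1 (Certification Cost).** A *certifier* is a randomized algorithm that knows $M$ and the attack set. Given $x$ and $c_A$, it evaluates $h$ adaptively at arbitrary inputs, then accepts or abstains. For all $h$, $x$ and $c_A$, it must

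- accept with probability at most $0.1$ if $c_A$ is not robust at $x$;
- accept with probability at least $0.9$ if $h\equiv c_A$.

The *cost* of $M$ is the least worst-case number of evaluations made by a certifier.

Our lower bounds thus apply even to certifiers that succeed only on constant classifiers.

## 3 Smoothing for Composite Transformations

Some restriction on $M$ is necessary, since a smoothing that keeps only the distances $|x_i|$ is invariant under all our attacks. We consider two classes and then construct a smoothing that belongs to both.

### 3.1 Pointwise Smoothing

**Definition 2.** A *pointwise smoothing* draws a seed $\omega$ and, given $\omega$, independently replaces each $x_i$ by a sample from a measurable kernel $K_\omega(x_i,\cdot)$. The seed distribution and the kernel do not depend on the cloud or on $N$. The smoothing is *separating* if, for almost every $\omega$, the map $p\mapsto K_\omega(p,\cdot)$ is injective on a subset of the unit sphere of full measure.

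Any random injective map, followed by Gaussian noise of any variance including zero, is an example. This covers every smoothing used in TPC.

### 3.2 Faithful Smoothing

**Definition 3.** A smoothing is *$\eta$-faithful* if, for every cloud $x$, the output $y=M(x)$ satisfies
$$\min_{|\tau|\le10R,\ \gamma}\ \frac1N\sum_i|y_i-S_{\tau,\gamma}x_i|^2\le\eta^2$$
with probability at least $0.99$.

A faithful smoothing may depend on the whole cloud in any way.

### 3.3 Stretched-Warp Smoothing

The construction starts from a random warp that hides small smooth deformations. Let $\|u\|_k$ be the largest supremum norm of a partial derivative of $u$ of order at most $k$.

**Lemma 1.** For $0<\eta\le1$ there is a random continuous injection $W:\mathbb R^3\to\mathbb R^3$ with $\sup_p|W(p)-p|\le\eta$ and the following property. If $u$ is a smooth, compactly supported vector field and the unit neighborhood of its support has volume $V$, then
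$$\mathrm{TV}\big(W\circ(\mathrm{id}+u),\,W\big)\le C_\eta\sqrt V\,\|u\|_3 .$$

The proof is in Appendix A.1. For $1\le L\le R$, put $D=\operatorname{diag}(1,1,L)$ and define
$$\Psi_L=D^{-1}\circ W\circ D\circ S_{\tau,\gamma},$$
where $W$, $\tau\sim U[-10L,10L]$ and $\gamma\sim U[0,2\pi)$ are independent. This smoothing is pointwise, separating and $\eta$-faithful.

## 4 Certifying Point Cloud Models against Twisting Composed with Rotation

### 4.1 Certificates

**Theorem 1.** Let $0<\eta\le1$. In each case below there are a separating, pointwise, $\eta$-faithful smoothing and transformations $\phi_1,\dots,\phi_J$ such that, for all $h$ and $x$, the label $c_A$ is robust at $x$ whenever $q(c_A|\phi_jx)>3/4$ for every $j$.

(a) For $\mathcal A_{TR}$ and all $N$ simultaneously, $J\le C_\eta(1+\rho^2R^3)$.

(b) For $\mathcal A_{RT}$ and all $N$ simultaneously, $J\le C_\eta(1+\rho^{2/3}R)$.

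(c) For $\mathcal A_{TR}$ and a given $N$, $J\le C_\eta(1+\rho^2R^2N)$.

The cost is at most $25J$, with false acceptance probability below $0.001$. In (a) and (b), if $\rho\le c_\eta R^{-3/2}$, one can take $J=1$ and $\phi_1=\mathrm{id}$.

After stretching by $D$, a tilt by angle $t$ becomes a deformation of size $O(Lt)$ on a cylinder of volume $O(L)$. Lemma 1 hides it when $L^{3/2}t$ is small. Appendix B.1 gives the details.

### 4.2 Lower Bounds for Pointwise Smoothing

**Theorem 2.** For every $R$, $\rho$ and separating pointwise smoothing, and all sufficiently large $N$, the cost is at least

(a) $c(1+\rho^2R^3)$ against $\mathcal A_{TR}$;

(b) $c(1+\rho^{2/3}R)$ against $\mathcal A_{RT}$.

Bound (a) also holds against twists about an uncertain axis, $\{Q^{-1}T_\theta Q:|\theta|\le R,\ |Q|\le\rho\}$. If the smoothing is a random injective map followed by i.i.d. Gaussian noise of fixed variance, possibly zero, then for some $N$ these bounds hold even when $h$ is promised to be permutation invariant.

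The proof lets the base classifier detect which pairs of input points have nearly the same output distribution. Such pairs define a field of directions on the sphere. We show that this field reveals the attack, whatever field the smoothing started from. See Appendices A.3 and B.2.

**Corollary 1.** Fix $p_A\in(3/4,1)$. Consider the angles $\rho$ for which some separating pointwise smoothing makes $q(c_A|x)\ge p_A$ imply robustness, for all $N$, $h$ and $x$. For either attack set, their supremum is $\Theta(R^{-3/2})$, with constants depending only on $p_A$.

*Proof.* Theorem 1 attains this order. Conversely, such an implication gives a certifier that draws $\lceil3/(1-p_A)\rceil$ samples and accepts if all have label $c_A$. Theorem 2 then bounds $\rho R^{3/2}$. ∎

### 4.3 A Lower Bound for Input-Dependent Smoothing

**Theorem 3.** There is an absolute $\eta_0>0$ such that, for $N\ge C\log2R$, every $\eta_0$-faithful smoothing has cost at least
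$$c\big(1+\rho^2R^2\min\{N,R\}\big)$$
against $\mathcal A_{TR}$.

Theorem 1(a) and (c) match this bound for every fixed $\eta\le\eta_0$. The proof, in Appendix B.3, reads the axis from the peak of a periodogram.

## 5 Comparison and Limitations

TPC does not treat these two compositions explicitly, but its generic grid protocol applies. At a fixed Gaussian noise level, Lipschitz interpolation bounds give mesh $N^{-1/2}$ in each of the four parameters. For $\mathcal A_{TR}$, the two tilt parameters need an additional factor $1/R$. The first column below assumes $\rho\ge N^{-1/2}$.

| Attack | Points in the Gaussian grid | Optimal cost over all $N$ (separating pointwise smoothing) |
|---|---|---|
| z-twist $\circ$ rotation | $O(\rho^3R^3N^2)$ | $\Theta(1+\rho^2R^3)$ |
| rotation $\circ$ z-twist | $O(\rho^3RN^2)$ | $\Theta(1+\rho^{2/3}R)$ |

Our constants are large, and we make no claim about the accuracy of trained models. The lower bounds are worst-case statements, proved with random clouds on the sphere. The required $N$ in Theorem 2 depends on the smoothing, $R$ and $\rho$. Except in the last assertion of that theorem, the hard classifiers use the order of the points, as TPC's input space permits. Subsampling to a fixed number of points is not covered. We have not proved an analogue of Theorem 3 for $\mathcal A_{RT}$, or a matching upper bound for twists about an uncertain axis.

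## 6 Conclusion

For separating pointwise smoothing, twisting and rotation can be certified together at constant cost exactly when $\rho R^{3/2}$ is bounded. Beyond this threshold the order of composition matters: the optimal cost of rotating first is, up to constants, the cube of the optimal cost of rotating last.

## Appendix A. Generic Lemmas

### A.1 Proof of Lemma 1: The Random Warp

**Construction.** Fix a smooth function $\beta$ supported in $[-1,1]^3$ whose integer translates sum to one. Let $\Lambda\ge10$ be an absolute constant chosen below. The constants $C$ in this proof do not depend on $\Lambda$. For an array $a=(a_{j,\alpha})$ of vectors, with $j\in\mathbb Z^3$ and $|\alpha|\le2$, put
$$X[a](p)=\sum_j\beta(\Lambda p-j)\sum_{|\alpha|\le2}a_{j,\alpha}(p-j/\Lambda)^\alpha .$$
Let $a(u)$ be the array of Taylor coefficients of $u$ at the nodes $j/\Lambda$. Taylor's theorem and the product rule give
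$$\|X[a(u)]-u\|_0\le C\Lambda^{-3}\|u\|_3,\qquad \|X[a(u)]\|_3\le C\|u\|_3. \tag{1}$$

Let $a_0,a_1,\dots$ be arrays whose scalar entries are all independent with density $b^2$. Here $b\ge0$ is smooth, with support so close to zero that $v_n=X[a_n]$ always satisfies $\|v_n\|_4\le\eta\Lambda^{-3}$. Set
$$U_n(p)=p+\Lambda^{-n}v_n(\Lambda^np),\qquad W_n=U_n\circ\dots\circ U_0,\qquad W=\lim_nW_n .$$
The limit is uniform, $|W-\mathrm{id}|\le\eta$, and $|W-W_n|\le\Lambda^{-n}$. Since $|W_np-W_np'|\ge2^{-n-1}|p-p'|$ and $\Lambda>2$, the map $W$ is injective.

**One step.** We may assume that $u\ne0$, so $V\ge1$. By enlarging $C_\eta$, we may also assume that $\varepsilon=\|u\|_3$ is below a small absolute constant.

Let $\|v\|_4\le\Lambda^{-3}$ and $v'=v+X[a(u)]$. Then $\|v'\|_3\le1/10$. Hence $\mathrm{id}+v'$ is a diffeomorphism whose inverse has derivatives of orders one to three bounded by $C$. Define $u^+$ by
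$$(\mathrm{id}+v)\circ(\mathrm{id}+u)=(\mathrm{id}+u^+)\circ(\mathrm{id}+v'). \tag{2}$$
Explicitly,
$$u^+\circ(\mathrm{id}+v')=u-X[a(u)]+\int_0^1\nabla v(\mathrm{id}+su)\,u\,ds .$$
By (1), $\|u^+\|_0\le C\Lambda^{-3}\varepsilon$ and $\|u^+\|_3\le C\varepsilon$. The interpolation inequality $\|f\|_k\le C\|f\|_0^{1-k/3}\|f\|_3^{k/3}$ gives $\|u^+\|_k\le C\Lambda^{k-3}\varepsilon$ for $0\le k\le 3$. The rescaled field $\tilde u(p)=\Lambda u^+(p/\Lambda)$ therefore satisfies
$$\|\tilde u\|_3\le C\Lambda^{-2}\varepsilon\le\tfrac12\Lambda^{-3/2}\varepsilon, \tag{3}$$
where the last inequality fixes $\Lambda$. The support of $u^+$ lies within distance $\sqrt3/\Lambda+1/10<1/2$ of the support of $u$.

**Iteration.** Put $u_0=u$, and obtain $u_{n+1}=\tilde u_n$ by applying this step with $v=v_n$. Let $a_n'=a_n+a(u_n)$, and build $W_n'$ and $W'$ from the primed arrays. By (2),
$$W_n\circ(\mathrm{id}+u)=\big(\mathrm{id}+\Lambda^{-n-1}u_{n+1}(\Lambda^{n+1}\,\cdot)\big)\circ W_n' .$$
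Taking limits gives $W\circ(\mathrm{id}+u)=W'$. It remains to compare the laws of the arrays.

The set $\Lambda^{-n}\operatorname{supp}u_n$ lies within distance $0.6$ of $\operatorname{supp}u$. A volume count shows that $a(u_n)$ has at most $30V\Lambda^{3n+3}$ nonzero scalar entries. By (3), their squares sum to at most $30\Lambda^34^{-n}V\varepsilon^2$.

The Hellinger affinity between $b^2$ and its shift by $s$ is
$$\int b(t)b(t-s)\,dt\ge1-\tfrac12s^2\|b'\|_{L^2}^2.$$
The shift $a(u_n)$ is determined by $a_0,\dots,a_{n-1}$, and hence, inductively, by $a_0',\dots,a_{n-1}'$. So the conditional affinity at level $n$ is at least $1-C_\eta4^{-n}V\varepsilon^2$. Integrating one level at a time, the affinity of any initial segment of the two sequences is at least $1-C_\eta V\varepsilon^2$. Finally, $\mathrm{TV}^2\le2(1-\text{affinity})$, and this bound passes to the infinite sequences. ∎

### A.2 From Estimating the Attack to Query Lower Bounds

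**Lemma 2.** Let $a\sim\Pi$ index an attack $\phi_a$, let $x$ be an independent random cloud, and let $y=M(\phi_ax)$. Suppose a Borel set $B$ satisfies
$$\Pr[(x,y,a)\in B]\ge0.9,\qquad \sup_{x,y}\ \Pi\{a:(x,y,a)\in B\}\le\beta .$$
Then the cost is at least $0.6/\beta$.

*Proof.* Let $h_{x,a}(y)=2$ if $(x,y,a)\in B$, and $1$ otherwise. By Markov's inequality, with probability at least $0.8$ over $(x,a)$, label $2$ has probability above $1/2$ at $\phi_ax$. A certifier run on $h_{x,a}$ therefore accepts $(x,1)$ with overall probability at most $0.2+0.1$.

Now run it on $h\equiv1$ with the same random bits. Its at most $n$ queries are independent of $a$, so the two runs differ with probability at most $n\beta$. Hence $0.9-n\beta\le0.3$. ∎

Taking $B$ to be everything shows that the cost is always at least one. We may therefore assume that $R$ is large in Theorems 2 and 3. Shrinking the attack set also lets us assume that $\rho$ is below any fixed constant.

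### A.3 Direction Fields

Let $\sigma$ be the uniform distribution on the unit sphere. Under $\sigma$, the height $z$ is uniform on $[-1,1]$. All our attacks preserve $\sigma$.

A *direction field* is the law $\nu$ of a pair $(p,v)$, where $p\sim\sigma$ and $v$ is a unit tangent vector at $p$. Direction fields form a compact convex set $\mathcal D$ in the Wasserstein metric. For an attack $\phi$, let $\phi^*\nu\in\mathcal D$ be the law of
$$\big(\phi^{-1}p,\ d\phi^{-1}v/|d\phi^{-1}v|\big).$$

**Lemma 3.** Let $\Pi$ be a distribution on a compact set $A$ of attack parameters, and let $\beta>0$. Suppose a closed set $\mathcal G\subset\mathcal D\times A$ satisfies, for all $\nu,\mu\in\mathcal D$,
$$\text{(i)}\ \ \Pi\{a:(\phi_a^*\nu,a)\in\mathcal G\}\ge0.95,\qquad \text{(ii)}\ \ \Pi\{a:(\mu,a)\in\mathcal G\}\le\beta .$$
Then every separating pointwise smoothing has cost at least $0.3/\beta$ for all large $N$. For a random injective map followed by Gaussian noise, this holds for some $N$ even with permutation-invariant base classifiers.

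*Proof.* **Thickening.** Let $\mathcal G^\lambda$ consist of the pairs $(\mu,a)$ such that $(\mu',a)\in\mathcal G$ for some $\mu'$ within distance $\lambda$ of $\mu$. This set is closed. For small $\lambda>0$ it satisfies (ii) with $2\beta$. Otherwise there would be $\lambda_n\to0$ and $\mu_n\to\mu$ whose sections have measure above $2\beta$. Any $a$ in infinitely many of these sections has $(\mu,a)\in\mathcal G$, so the reverse Fatou lemma contradicts (ii). Fix such a $\lambda$.

**Extracting a field.** Choose continuous functions $\chi_l:\mathbb R^3\to[0,1]$, $l\ge1$, whose integrals determine probability measures. Put
$$f_\omega(p)=\Big(\int\chi_l\,dK_\omega(p,\cdot)\Big)_{l\ge1}\in[0,1]^{\mathbb N}.$$
Almost surely, $f_\omega$ is injective off a null set. Choose increasing finite partitions $\mathcal P_m$ that generate the Borel sets of $[0,1]^{\mathbb N}$.

For a Borel map $f$ from the sphere to $[0,1]^{\mathbb N}$, draw $p\sim\sigma$. Then draw $p'$ from $\sigma$ conditioned on $f(p')$ lying in the same cell of $\mathcal P_m$ as $f(p)$. Almost surely $p'\ne\pm p$. Let $\nu_m[f]\in\mathcal D$ be the law of $p$ together with the unit tangent pointing towards $p'$.

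An injective Borel map between standard Borel spaces generates the Borel sets of its domain. For $f=f_\omega$, martingale convergence therefore gives
$$\mathbb E|p-p'|^2=2\,\mathbb E\big|p-\mathbb E[p\mid\text{cell}]\big|^2\longrightarrow0 .$$
The pair associated with $f_\omega\circ\phi_a$ has the law of $(\phi_a^{-1}p,\phi_a^{-1}p')$. Since $\phi_a$ is a diffeomorphism, it follows that
$$\operatorname{dist}\big(\nu_m[f_\omega\circ\phi_a],\ \phi_a^*\nu_m[f_\omega]\big)\longrightarrow0\quad\text{almost surely.}$$

**Estimating the field.** Let $x_1,x_2,\dots$ be i.i.d. from $\sigma$, and let $y_i$ be the smoothed output for $\phi_ax_i$. By the conditional law of large numbers, the sequence $(x_i,y_i)$ measurably determines $f_\omega\circ\phi_a$ up to null sets. It therefore determines $\nu_m[f_\omega\circ\phi_a]$.

A measurable function from a sequence space to a compact metric space is a limit in probability of functions of finitely many coordinates. Choosing first $m$ and then $N$ large, we obtain an estimator $\hat\nu(x,y)\in\mathcal D$ that is within $\lambda/2$ of $\phi_a^*\nu_m[f_\omega]$ with probability at least $0.99$. Since $\omega$ is independent of $a$, condition (i) applies to $\nu_m[f_\omega]$. Now use Lemma 2 with
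$$B=\{(x,y,a):(\hat\nu(x,y),a)\in\mathcal G^\lambda\}.$$

**Permutation invariance.** Construct $\hat\nu$ for the injective map without noise, whose outputs $y_1^\circ,\dots,y_N^\circ$ are almost surely distinct. By Lusin's theorem and the convexity of $\mathcal D$, we can approximate $\hat\nu$ in probability by a continuous estimator.

Form a new cloud with $il$ copies of $x_i$ for each $i$. As $l\to\infty$, the empirical measure of the noisy output converges to a mixture with centers $y_i^\circ$ and weights proportional to $i$. Approximate minimum-distance fitting of such a mixture recovers the ordered centers consistently. Indeed, the fitted centers stay bounded by tightness, Gaussian convolution is injective, and the distinct weights identify the indices. Substituting them into the continuous estimator gives error at most $\lambda$ with probability at least $0.98$ for large $l$. The classifiers in Lemma 2 then depend only on the empirical measure of their input. ∎

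## Appendix B. Proofs for Twisting Composed with Rotation

### B.1 Proof of Theorem 1: Certificates

For random maps, let $d(\Psi,\Psi')$ be the supremum of $\mathrm{TV}(\Psi x,\Psi'x)$ over clouds of all sizes. Shifting $\tau$ gives
$$d(\Psi_LT_\theta,\Psi_L)\le\frac{|\theta|}{20L}. \tag{4}$$
We claim that, if $t$ is the angle between $Q^{-1}e_3$ and $e_3$, then
$$d(\Psi_LQ,\Psi_L)\le C_\eta L^{3/2}t. \tag{5}$$

Write $Q=S_{0,\gamma'}Q'$, where $Q'$ rotates by $t$ about a horizontal axis. The uniform angle $\gamma$ absorbs $\gamma'$. We may assume that $Lt\le1/3$. Condition on $S=S_{\tau,\gamma}$, and put $\tilde S=DSD^{-1}=S_{\tau/L,\gamma}$. Then
$$\Psi_LQ'=D^{-1}\,W\,E\,D\,S,\qquad E=\tilde S\,(DQ'D^{-1})\,\tilde S^{-1}.$$

On the cylinder $\mathcal C=\{|w|\le2,\ |z|\le2L\}$, the linear map $H=D(Q'-I)D^{-1}$ and its derivative are bounded by $3Lt$. The maps $\tilde S^{\pm1}$ preserve $\mathcal C$. Their derivatives of orders one to four are bounded on $\{|w|\le3\}$, because $|\tau/L|\le10$. The identity
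$$(E-\mathrm{id})(\tilde Sp)=\int_0^1\nabla\tilde S(p+sHp)\,Hp\,ds$$
shows that $E-\mathrm{id}$ has $C^3$ norm at most $CLt$ on $\mathcal C$. Multiply it by a cutoff of bounded $C^3$ norm that is supported in $\mathcal C$ and equals one on $\{|w|\le1,\ |z|\le L\}$. Lemma 1, with $V\le CL$, proves (5). Let $\rho_0=1/(5C_\eta)$, with $C_\eta$ as in (5).

It now suffices to find, for each attack $\phi$, an index $j$ with $\mathrm{TV}(M(\phi x),M(\phi_jx))\le1/4$, since this gives $q(c_A|\phi x)>1/2$.

**(a)** Use $\Psi_R$. The vector $Q^{-1}e_3$ lies in the cap of radius $\rho$ about $e_3$. Take a $\rho_0R^{-3/2}$-net $\{k_j\}$ of this cap, of size at most $C_\eta(1+\rho^2R^3)$. Let $\phi_j$ be a rotation taking $k_j$ to $e_3$. Apply (4) to $T_\theta$, and apply (5) to $Q\phi_j^{-1}$ for the nearest $k_j$. The total distance is at most $1/20+1/5=1/4$.

**(b)** If $\rho\le\rho_0$, use $\Psi_L$ with $L=\min\{R,(\rho_0/\rho)^{2/3}\}$. Let $\phi_j=T_{\theta_j}$, where the $\lceil R/L\rceil$ values $\theta_j$ form an $L$-net of $[-R,R]$. Removing $Q$ by (5) and then replacing $\theta$ by $\theta_j$ using (4) again costs at most $1/4$.

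If $\rho>\rho_0$, use $\Psi_1$ and maps $Q_jT_{\theta_j}$ from an $\varepsilon$-net of all four parameters. For the nearest net point, the map $SQT_{\theta-\theta_j}Q_j^{-1}S^{-1}$ is within $C\varepsilon$ of the identity in $C^3$ on the ball of radius two, uniformly in $|\tau|\le10$ and $\gamma$. A cutoff and Lemma 1 give distance at most $1/4$ for $\varepsilon=c_\eta$. The net has size $O_\eta(R)$, as required.

In both (a) and (b), the identity alone suffices when $\rho\le\rho_0R^{-3/2}$.

**(c)** Use $S_{\tau,\gamma}$ with $\tau\sim U[-10R,10R]$ and uniform $\gamma$, followed by Gaussian noise of standard deviation $\eta/20$ in each coordinate. Markov's inequality shows that this is $\eta$-faithful. Since $S_{\tau,\gamma}$ is $11R$-Lipschitz on the ball, a tilt by $t$ changes the output law by at most $220R\sqrt N\,t/\eta$ in total variation. Repeat (a) with this bound in place of (5).

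Finally, the certifier draws 25 samples at each $\phi_jx$ and accepts if all have label $c_A$. If $c_A$ is not robust, then $q(c_A|\phi_jx)\le3/4$ for some $j$. The acceptance probability is then at most $(3/4)^{25}<0.001$. ∎

### B.2 Proof of Theorem 2: Pointwise Smoothing

Fix a smooth even function $\ell$ that equals $s^2$ on $[-1,1]$, is nondecreasing on $[0,\infty)$, and is constant on $[2,\infty)$. For $0<\delta\le1$, a direction field $\mu$ and a unit vector $k$, put
$$F_\mu(k)=\mathbb E_\mu\,\ell(k\cdot v/\delta).$$
This is small when most directions are nearly perpendicular to $k$. We write $\nabla F_\mu$ for its spherical gradient. For a rotation $Q$ we have $F_{Q^*\mu}(k)=F_\mu(Qk)$.

**Lemma 4 (Twisting).** For every $\nu\in\mathcal D$,
$$\int_{\mathbb R}F_{T_\theta^*\nu}(e_3)\,d\theta\le\frac C\delta,\qquad \int_{\mathbb R}|\nabla F_{T_\theta^*\nu}(e_3)|^2\,d\theta\le\frac C{\delta^2}.$$

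*Proof.* At $p=(re^{i\varphi},z)$, where $r=\sqrt{1-z^2}$, the east and north unit vectors are $\mathbf e=(ie^{i\varphi},0)$ and $\mathbf n=(-ze^{i\varphi},r)$. Write $v=\cos\alpha\,\mathbf e+\sin\alpha\,\mathbf n$. Pulling back by $T_\theta$ replaces $\varphi$ by $\varphi-\theta z$ and $\alpha$ by $\alpha_\theta$, where
$$\cot\alpha_\theta=\cot\alpha-\theta r^2 .$$
Directions with $\sin\alpha=0$ stay horizontal and contribute nothing. The new vector has vertical part $u(\theta)=r\sin\alpha_\theta$ and horizontal part $e^{-i\theta z}b(\theta)$, where
$$b(\theta)=e^{i\varphi}(i\cos\alpha_\theta-z\sin\alpha_\theta).$$
Since $d\alpha_\theta/d\theta=u^2$, we have $|b|\le1$ and $|u'|,|b'|\le u^2$.

If $|u|\ge s$, then $|\cot\alpha_\theta|\le r/s$. This confines $\theta$ to an interval of length $2/(rs)$. Since $\mathbb E[1/r]=\pi/2$,
$$\mathbb E\int\min\{|u|,\delta\}^2\,d\theta\le\int_0^\delta2s\cdot\frac\pi s\,ds=2\pi\delta. \tag{6}$$
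The first bound follows from $\ell(s)\le C\min\{s^2,1\}$.

For the second, put $\Gamma(\theta)=\ell'(u(\theta)/\delta)\,b(\theta)$. It vanishes when $|u|\ge2\delta$, and
$$\delta|\Gamma|+|\Gamma'|\le C\min\{|u|,\delta\}.$$
Let $Y(\theta,s)=\mathbb E[e^{-i\theta z}\Gamma(s)]$. The gradient in question is $Y(\theta,\theta)/\delta$. The one-dimensional Sobolev inequality gives
$$|Y(\theta,\theta)|^2\le\int\big(\delta|Y(\theta,s)|^2+\delta^{-1}|\partial_sY(\theta,s)|^2\big)\,ds .$$
For fixed $s$, the function $Y(\cdot,s)$ is the Fourier transform of $\frac12\mathbb E[\Gamma(s)\mid z]$ on $[-1,1]$, and likewise for $\partial_sY$. Plancherel's theorem, Jensen's inequality and (6) yield
$$\int|Y(\theta,\theta)|^2d\theta\le\pi\,\mathbb E\int\big(\delta|\Gamma|^2+\delta^{-1}|\Gamma'|^2\big)\,ds\le C. \qquad ∎$$

**Lemma 5 (Tilting).** There are absolute $\kappa,\delta_0>0$ with the following property. Suppose $\delta\le\delta_0$ and $F_\mu(k_0)\le\kappa$. Let $k_t$ be a unit-speed great circle through $k_0$, and put $f(t)=F_\mu(k_t)$. Then
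$$f''(t)\ge\frac1{20\delta^2}\quad\text{for }|t|\le\frac\delta2,\qquad f(t)>\kappa\quad\text{for }\frac\delta2\le|t|\le\frac\pi2 .$$

*Proof.* Rotate so that $k_t=\cos t\,e_3+\sin t\,e_1$. By Markov's inequality, the event $E=\{|v\cdot e_3|\le\delta/100\}$ fails with probability at most $10^4\kappa$. The event $H=\{r\ge1/2,\ |\mathbf e\cdot e_1|\ge1/2\}$ depends only on $p$ and has probability $1/\sqrt3>1/2$. On $E\cap H$ we have $|\sin\alpha|\le1/50$, so $|v\cdot e_1|\ge0.4$.

If $\delta/2\le|t|\le\pi/2$, then $|k_t\cdot v|\ge0.4\sin(\delta/2)-\delta/100\ge\delta/6$ on $E\cap H$. Hence $f(t)\ge(1/2-10^4\kappa)/36>\kappa$ for small $\kappa$.

For the other claim, put $s=k_t\cdot v/\delta$. Then
$$f''(t)=\delta^{-2}\,\mathbb E[\ell''(s)(k_t'\cdot v)^2]-\mathbb E[s\,\ell'(s)].$$
If $|t|\le\delta/2$, then $\ell''(s)=2$ on $E$, and $|k_t'\cdot v|\ge1/3$ on $E\cap H$. Both $\ell''$ and $s\ell'(s)$ are bounded. Thus $f''(t)\ge\delta^{-2}(1/9-C\kappa)-C$, which suffices for small $\kappa$ and $\delta_0$. ∎

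We now verify the hypotheses of Lemma 3. Both sets $\mathcal G$ below are closed, because they are defined by weak inequalities between continuous functions.

**Rotation first.** Assume $\rho\le1/2$. Draw $\theta$ uniformly from $[-R,R]$ and, independently, $k$ uniformly from the cap of radius $\rho$ about $e_3$. Let $Q_k$ be the smallest rotation taking $k$ to $e_3$, and use the attack $T_\theta Q_k$. Set $\delta=A_0/R$ for a large absolute constant $A_0$. We may assume $\delta\le\delta_0$. Define
$$\mathcal G=\big\{(\mu,(\theta,k)):\ F_\mu(k)\le\kappa,\ \ |\nabla F_\mu(k)|\le\sqrt R\big\}.$$

For $\mu=Q_k^*T_\theta^*\nu$, the value and gradient norm of $F_\mu$ at $k$ equal those of $F_{T_\theta^*\nu}$ at $e_3$. By Lemma 4 and Markov's inequality, for each $k$ the conditions fail with probability at most $C/(\kappa A_0)+C/A_0^2\le0.05$. This proves (i).

Suppose two axes at angle $t\le1$ satisfy the conditions for the same $\mu$. Lemma 5 first gives $t<\delta/2$. Along the great circle joining them, it then gives
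$$\frac t{20\delta^2}\le f'(t)-f'(0)\le2\sqrt R .$$
Hence $t\le40A_0^2R^{-3/2}$. So (ii) holds with $\beta=C/(\rho^2R^3)$, which proves (a).

We proved (i) for each fixed $k$ and every $\nu$. It therefore also holds with $(Q_k^{-1})^*\nu$ in place of $\nu$, which gives the same bound for $Q_k^{-1}T_\theta Q_k$.

**Rotation last.** Set $\delta=\rho^{2/3}$, and assume $\rho$ is small enough that $\delta\le\delta_0$ and $2\rho\le\delta/2$. Draw $(\theta,t)$ uniformly from $[-R,R]\times[-\rho,\rho]$. Let $Q_t$ be the rotation by $t$ about a fixed horizontal axis, and use the attack $Q_tT_\theta$. Write $\mu_\theta=T_{-\theta}^*\mu$ and define
$$\mathcal G=\Big\{(\mu,(\theta,t)):\ F_{\mu_\theta}(e_3)\ge\kappa\ \ \text{or}\ \ |\nabla F_{\mu_\theta}(e_3)|\ge\frac{\rho}{400\delta^2}\Big\}.$$

If $\mu=(Q_tT_\theta)^*\nu$, then $\mu_\theta=Q_t^*\nu$. With $f(t)=F_\nu(Q_te_3)$, we have $F_{\mu_\theta}(e_3)=f(t)$ and $|\nabla F_{\mu_\theta}(e_3)|\ge|f'(t)|$. If $f\ge\kappa$ throughout $[-\rho,\rho]$, then (i) is immediate. Otherwise, apply Lemma 5 at a point where $f<\kappa$. It gives $f''\ge1/(20\delta^2)$ on all of $[-\rho,\rho]$. The set where $|f'|<\rho/(400\delta^2)$ then has length at most $\rho/10$, so (i) holds again.

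For any $\mu$, Lemma 4 shows that the values of $\theta$ meeting either condition have total length at most
$$\frac C{\kappa\delta}+\frac{C\delta^2}{\rho^2}\le C\rho^{-2/3}.$$
So (ii) holds with $\beta=C/(\rho^{2/3}R)$, which proves (b). The assertion about permutation invariance follows from the last part of Lemma 3. ∎

### B.3 Proof of Theorem 3: Input-Dependent Smoothing

Assume $R\ge200$ and $\rho\le1/2$. Draw $x_1,\dots,x_N$ i.i.d. from $\sigma$, and draw the attack $T_\theta Q_k$ as in Appendix B.2. The attacked cloud $x'=T_\theta Q_kx$ is uniform and independent of $(\theta,k)$. Hence, with $y=M(x')$, the pair $(x',y)$ is independent of $(\theta,k)$.

Choose a minimizer $(\tau,\gamma)$ in Definition 3 as a Borel function of $(x',y)$. Put $\vartheta=\tau+\theta$ and $p_i=Q_kx_i=(w_i,z_i)$. Let $b_i$ be the projection of the horizontal part of $y_i$ onto the unit disc. With probability at least $0.99$,
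$$\frac1N\sum_i\big|b_ie^{-i\gamma-i\vartheta z_i}-w_i\big|\le\eta_0. \tag{7}$$

The estimator $\hat\xi(x,y)$ is a Borel choice of maximizer, over $|\xi|\le12R$, of
$$\Big|\frac1N\sum_ib_ie^{-i\xi\cdot x_i}x_i\Big|^2 .$$
Write $Q_k\xi=\vartheta e_3+\zeta$, so that $|\zeta|\le23R$. The objective becomes $P(\zeta)=|G(\zeta)|^2$, where
$$G(\zeta)=\frac1N\sum_ib_ie^{-i\gamma-i\vartheta z_i}e^{-i\zeta\cdot p_i}p_i\in\mathbb C^3 .$$

**Locating the peak.** Let $G_0(\zeta)=\mathbb E_\sigma[we^{-i\zeta\cdot p}p]$ and $P_0=|G_0|^2$. The three coordinate functions, multiplied by $\sqrt3$, are odd and orthonormal in $L^2(\sigma)$. The odd part of $we^{-i\zeta\cdot p}$ is $w\cos(\zeta\cdot p)$. Bessel's inequality, which is an equality at $\zeta=0$, gives
$$P_0(0)-P_0(\zeta)\ge\tfrac13\,\mathbb E\big[|w|^2\sin^2(\zeta\cdot p)\big]\ge c\min\{|\zeta|^2,1\}. \tag{8}$$
For the last inequality, the expectation is continuous, positive for $\zeta\ne0$, comparable to $|\zeta|^2$ near zero, and tends to $1/3$ at infinity. By (8), $P_0$ is strongly concave on a ball $|\zeta|\le r_0$, where $r_0\le1$ is absolute.

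The points $p_i$ are i.i.d. from $\sigma$, and every partial derivative in $\zeta$ of $we^{-i\zeta\cdot p}p$ is bounded by one. Apply Hoeffding's inequality on a net of $\{|\zeta|\le23R\}$ with $O((R/\eta_0)^3)$ points, and use (7). For $N\ge C\log2R$, with probability at least $0.98$, the functions $P$ and $P_0$ differ on this ball by $O(\eta_0)$, together with their first two derivatives.

For small $\eta_0$, the maximizer $\hat\zeta=(\hat\zeta_w,\hat s)$ then satisfies $|\hat\zeta|<r_0$. It is an interior critical point, and $P$ is strongly concave on $|\zeta|\le r_0$. Comparing the gradients at $\hat\zeta$ and $(0,\hat s)$ gives
$$|\hat\zeta_w|\le C\sup_{|s|\le1}|\nabla_wP(0,s)|, \tag{9}$$
where $\nabla_w$ is the horizontal gradient.

**Cancellation.** For a monomial $m=w^a\bar w^{a'}z^{a''}$, put
$$[m]_s=\frac1N\sum_ib_ie^{-i\gamma-i(\vartheta+s)z_i}m(p_i).$$
In the unitary coordinates $(w/\sqrt2,\bar w/\sqrt2,z)$, differentiation gives
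$$|\nabla_wP(0,s)|\le C\sum_{m\in\{w,\bar w,z\}}\big|[m]_s\big|\,\Big(\big|[mw]_s\big|+\big|[m\bar w]_s\big|\Big). \tag{10}$$
Since $p_i=T_{-\theta}x_i'$, each bracket has the form
$$\frac1N\sum_id_i\,e^{-isz_i}e^{-in\theta z_i},\qquad n=1+a-a',$$
where $|d_i|\le1$ and $d_i$ depends only on $(x',y)$. The two factors in each product in (10) have different integers $n$. So at least one has $n\ne0$, and the other is bounded by one.

The density of $\theta$ is at most a constant times that of $\mathcal N(0,R^2)$. For $n\ne0$, expanding the square therefore gives
$$\mathbb E_\theta\big|[m]_s\big|^2\le\frac C{N^2}\sum_{i,j}e^{-R^2(z_i-z_j)^2/2}.$$
The right side has expectation at most $C(1/N+1/R)$. The same bound holds for $\partial_s[m]_s$, so the Sobolev inequality on $[-1,1]$ extends it to the supremum over $s$. By (9), (10) and Markov's inequality, with probability at least $0.97$,
$$|\hat\zeta_w|\le C/\sqrt{\min\{N,R\}} .$$

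**Recovering the axis.** Since $\tau$ is independent of $\theta$, we have $|\vartheta|\ge R/100$ with probability at least $0.99$. On these events $|\hat\xi|\ge R/200$, and the line through $\hat\xi$ makes an angle of at most
$$\frac C{R\sqrt{\min\{N,R\}}}$$
with $k$. Let $B$ be the set of triples for which $\hat\xi\ne0$ and this angle bound holds. It has probability at least $0.96$, and each of its sections has measure at most $C/(\rho^2R^2\min\{N,R\})$. Lemma 2 completes the proof. ∎
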